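# Near-Minimaxity of Wavelet Shrinkage: A Matter of Counting?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho, Johnstone, Kerkyacharian and Picard showed that one estimator, soft thresholding of empirical wavelet coefficients, is within logarithmic factors of minimax for a wide range of Besov and Triebel balls and losses. Their proof solves an optimization problem over $\ell^p$ balls, analyzes three different Bayes problems, and appeals to the theory of interpolating wavelet transforms.

We give a shorter proof of the whole theorem, including sampled data, the critical case, and exponents below 1. It is enough to study coefficient sequences taking only the values 0 and $\delta$, whose norms in either scale are found by counting. The upper bound comes from slicing a sequence into such pieces. All the lower bounds come from one application of the Cauchy–Schwarz inequality. One estimate for local operators handles sampling and reconstruction. The argument also removes the extra logarithmic factors that the original statement allows for low-order losses and for the critical Triebel case.

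**Key Words and Phrases:** Minimax Estimation, Soft Thresholding, Besov Spaces, Triebel Spaces, Modulus of Continuity, Sampled Data.

## 1 Shrinking One Number

Suppose a measurement $w$ is known to lie within $\delta$ of a number $\theta$. Its soft-thresholded value $\eta_\delta(w)=\mathrm{sgn}(w)(|w|-\delta)_+$ then lies between 0 and $\theta$, and within $\delta$ of $w$. Therefore

$$|\eta_\delta(w)|\le|\theta|,\qquad |\eta_\delta(w)-\theta|\le\min(|\theta|,2\delta). \tag{1}$$

Applied to each coordinate of a vector, (1) says that the error is uniformly small and is dominated by the vector being estimated. Neither conclusion refers to a loss or a parameter space.

## 2 Shrinking a Curve

Now let the unknown be a function on $[0,1]$, observed through

$$y_i=f(t_i)+\nu z_i,\qquad t_i=i/n,\quad i=1,\dots,n=2^J. \tag{2}$$

The $z_i$ are independent $N(0,1)$, and $\nu>0$ is fixed and known. We put $\epsilon=\nu/\sqrt n$. The main result of Donoho, Johnstone, Kerkyacharian and Picard [12] turns (1) into a near-minimax theorem for this model. It is their Theorem 4, made precise as their Theorem 10.

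Several treatments of this result and its neighbors are available.

- ⋆ The proof in [12] evaluates a modulus of continuity by optimizing over $\ell^p$ balls, and bounds tail widths separately. Its lower bound uses a hypercube argument, a single-spike argument, or a many-spike argument, according to the indices. The later accounts [13] and [17, Chapter 10] keep the optimal recovery plan.

- ⋆ The passage from samples to coefficients is taken in [12] from Donoho [9, 10]. Donoho and Johnstone [11] study it in detail for squared error. Delyon and Juditsky [7] and Johnstone and Silverman [18] treat sampled data using coiflets.

- ⋆ DeVore, Nowak, Parhi, Petrova and Siegel [8] avoid boundary wavelets by thresholding piecewise polynomials. Their main theorems concern Lebesgue losses in the dense regime. Liautaud, Gaillard and Wintenberger [20] treat squared error by online learning. Both papers change the estimator.

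Our aim is to shorten the proof while keeping the estimator and the full range of indices of [12].

## 3 The Near-Minimax Theorem

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the indices of the spaces and on the choice of transform. They never depend on $n$, $f$, $\nu$, or the radius $C$.

### 3.1 The Transform

We use the orthonormal wavelets on $[0,1]$ of [4], with regularity $R$ and $D$ vanishing moments. The unknown function will have smoothness $\sigma<\min(R,D)$. Fix a non-integer $M$ with $\sigma<M<\min(R,D)$, and let $\mathcal P$ be the polynomials of degree less than $D$.

Given an interval $K$ of length $2^{-l}$, call $u$ a *bump at $K$* if it is supported within $O(2^{-l})$ of $K$ and $u(2^{-l}\,\cdot)$ has $C^M$ norm $O(1)$. We need three features of the construction in [4].

**(W1)** The basis $(\psi_I)$ is divided into levels $j\ge j_0$. Level $j$ is indexed by the $2^j$ dyadic intervals of length $2^{-j}$; at level $j_0$ each interval is listed twice, to include the scaling functions. Each $2^{-j/2}\psi_I$ is a bump at $I$, and $\psi_I\perp\mathcal P$ when $j>j_0$.

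**(W2)** The $n$ functions with $j<J$ span a space $V\supset\mathcal P$. It has a second orthonormal basis $\phi_1,\dots,\phi_n$, where $n^{-1/2}\phi_i$ is a bump at $[t_{i-1},t_i]$. Away from the endpoints, $n^{-1/2}\sum_i\phi_i=1$.

**(W3)** There is an invertible preconditioning matrix $G$, equal to the identity outside two corner blocks that do not depend on $n$, such that
$$Hy=n^{-1/2}\sum_i(Gy)_i\,\phi_i$$
maps the sample vectors of $\mathcal P$ onto $\mathcal P$.

In particular $H(1,\dots,1)=1$, since this function is a polynomial equal to 1 on an interval.

### 3.2 The Estimator

The method of [12] has three steps.

1. Compute the empirical coefficients $w_I=\langle Hy,\psi_I\rangle$ for $j<J$.
2. Set $\delta_n=\epsilon\sqrt{2\log n}$ and $\hat g=\sum_{j<J}\eta_{\delta_n}(w_I)\psi_I$.
3. Return a curve $\hat f_n^*$.

Step 3 has two usual meanings, and we treat both. One may return the wavelet series $\hat g$ itself. Alternatively, one may interpolate the fitted values $H^{-1}\hat g$:
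$$\hat f_n^*=\sum_i(H^{-1}\hat g)_i\,u_i .$$
Here the $u_i$ are any bumps at $[t_{i-1},t_i]$ satisfying $\sum_i\pi(t_i)u_i=\pi$ for $\pi\in\mathcal P$, for example the Deslauriers–Dubuc functions used in [9, 10].

### 3.3 The Norms

We identify a function with its coefficient sequence $\theta$, and write $\theta_j$ for the part at level $j$. For $\sigma\ge0$ and $0<p,q\le\infty$, put
$$a=\sigma+1/2,\qquad s=a-1/p .$$
With $\chi_I$ the indicator function of $I$, the Besov and Triebel norms are
$$\|\theta\|_{\mathbf b^\sigma_{p,q}}=\big\|\big(2^{js}\|\theta_j\|_p\big)_j\big\|_{\ell^q},\qquad
\|\theta\|_{\mathbf f^\sigma_{p,q}}=\Big\|\Big(\sum_I 2^{jaq}|\theta_I|^q\chi_I\Big)^{1/q}\Big\|_{L^p},$$
with the usual changes for infinite exponents.

As in [12], we start from the standard fact that these are equivalent to the classical norms of $B^\sigma_{p,q}[0,1]$ and $F^\sigma_{p,q}[0,1]$. This holds when $1/p-1<\sigma<\min(R,D)$, with $q\ge\min(1,p)$ in the Triebel case; see [3, 4, 15]. Section 6.1 deals with classical norms having smaller exponents.

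Both norms increase with each $|\theta_I|$, and their $\rho$-th powers are subadditive for $\rho=\min(1,p,q)$. On a single level both are $\asymp 2^{js}\|\theta_j\|_p$. Either norm therefore satisfies

$$\sup_j 2^{js}\|\theta_j\|_p\ \lesssim\ \|\theta\|\ \lesssim\ \Big(\sum_j\big(2^{js}\|\theta_j\|_p\big)^\rho\Big)^{1/\rho}. \tag{3}$$

### 3.4 The Result

Let $\mathcal F(C)$ be the ball of radius $C$ in a norm $\|\cdot\|_{\mathcal F}$ with indices $(\sigma,p,q)$. From now on $\|\cdot\|$ denotes the loss, with indices $(\sigma',p',q')$ and corresponding $a',s',\rho'$. Each norm may come from either scale. Assume

$$1/p<\sigma<\min(R,D),\qquad \sigma'\ge0,\qquad d:=\sigma-\sigma'-(1/p-1/p')_+>0. \tag{4}$$

Then $a\ge s>1/2$ and $d=\min(a-a',s-s')$. The rate exponent and its complement are

$$r=\min\Big(\frac{\sigma-\sigma'}{a},\frac ds\Big),\qquad \gamma=1-r=\max\Big(\frac{a'}a,\frac{s'}s\Big)\in(0,1). \tag{5}$$

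We have $\gamma=a'/a$ exactly when $ap\ge a'p'$, and $\gamma=s'/s$ exactly when $ap\le a'p'$. The case $ap=a'p'<\infty$ is called *critical*.

Put $\bar q=q$ for a Besov class and $\bar q=p$ for a Triebel class. Define $\bar q'$ in the same way for the loss. Let $e_*=(1/\bar q'-\gamma/\bar q)_+$ in the critical case, and $e_*=0$ otherwise. Finally set
$$\Omega(\delta)=C^{1-r}\delta^r\log^{e_*}(C/\delta),\qquad 0<\delta\le C/2 .$$

**Theorem 1** *(Near-Minimaxity). Under (4) there are constants $C_1,C_2>0$ such that, as $n\to\infty$:*

*[1] Either version of the shrinkage estimator satisfies*
$$\sup_{f\in\mathcal F(C)}P\Big\{\|\hat f_n^*-f\|\ge C_1\,\Omega\big(\epsilon\sqrt{\log n}\big)\Big\}\to0 .$$

*[2] With the infimum taken over all estimators based on (2),*
$$\inf_{\hat f}\sup_{f\in\mathcal F(C)}P\big\{\|\hat f-f\|\ge C_2\,\Omega(\epsilon)\big\}\to1 .$$
*When $ap\le a'p'$, this remains true with $\Omega(\epsilon\sqrt{\log n})$ in place of $\Omega(\epsilon)$.*

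Section 5.2 shows that $\Omega$ is, up to constants, the modulus of continuity of [12]. Thus Theorem 1 contains their Theorem 4. It also contains their Theorem 10, whose logarithmic exponents satisfy $e_3\le e_*\le e_2$ and $e_1\ge0$. Their exponent $e_4$ is supplied by the last sentence of part [2].

## 4 Sets in Place of Sequences

The proof is organized around one question: *if the indicator of a set of indices has class norm at most $X$, how large can its loss norm be?*

An upper estimate controls the error of shrinkage, because by (1) that error can be sliced into small multiples of indicators. A set attaining the estimate gives the lower bound, because moving its elements at random within their levels preserves its norms, up to constants, and makes it hard to find in noise.

## 5 Proof of Theorem 1

Two deterministic statements, Theorems 2 and 3, are proved in the Appendix.

### 5.1 Translation into Counting

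The *profile* of a set $S$ of indices is the sequence $m=(m_j)$, where $m_j$ is the number of its elements at level $j$. Thus $0\le m_j\le2^{j+1}$. With the convention $0^{1/\infty}=0$, define
$$N(m)=\big\|\big(2^{js}m_j^{1/p}\big)_j\big\|_{\ell^{\bar q}},\qquad
N'(m)=\big\|\big(2^{js'}m_j^{1/p'}\big)_j\big\|_{\ell^{\bar q'}} .$$

**Lemma 1** *If $S$ has profile $m$, then $\|1_S\|_{\mathcal F}\asymp N(m)$ and $\|1_S\|\asymp N'(m)$.*

*Proof.* For Besov norms this is the definition. For Triebel norms, note that a point lies in at most two intervals per level, and that $2^{ja}$ grows geometrically. Hence
$$\Big(\sum_{I\in S}2^{jaq}\chi_I\Big)^{1/q}\asymp\ \sup_{I\in S}2^{ja}\chi_I .$$
The right side does not involve $q$. We may therefore replace $q$ by $p$, and $\mathbf f^\sigma_{p,p}=\mathbf b^\sigma_{p,p}$. The same argument applies to the loss, since $a'>0$. ∎

The two scales need no further distinction, and the question of Section 4 has the following answer.

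**Theorem 2** *(Counting).*

*[1] If $X\ge2$ and $N(m)\le X$, then $N'(m)\lesssim X^\gamma\log^{e_*}X$.*

*[2] For all large $X$ there is a profile with $N(m)\le X$ and $N'(m)\gtrsim X^\gamma\log^{e_*}X$. If $ap>a'p'$, it has a single nonzero entry, $m_j=2^j/16\asymp X^{1/a}$. If $ap\le a'p'$, it satisfies $m_j\le 2^jX^{-c}$ for all $j$, with a constant $c>0$.*

We shall also use an immediate consequence of $N(m)\le X$:

$$\text{each occupied level has }2^{js}\le X,\text{ so there are }O(\log X)\text{ such levels.} \tag{6}$$

### 5.2 The Modulus of Continuity

**Proposition 1** *Let $0<\delta\le C/2$. If $\|\xi\|_{\mathcal F}\le C$ and $\sup_I|\xi_I|\le\delta$, then $\|\xi\|\lesssim\Omega(\delta)$.*

*Proof.* For $k\ge0$ let $S_k=\{I:2^{-k-1}\delta<|\xi_I|\le2^{-k}\delta\}$. Monotonicity gives $\|1_{S_k}\|_{\mathcal F}\le2^{k+1}C/\delta$. By Lemma 1 and part [1] of Theorem 2,
$$\|\xi1_{S_k}\|\le2^{-k}\delta\,\|1_{S_k}\|\lesssim2^{-kr}(k+2)^{e_*}\,\Omega(\delta).$$
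Since $r>0$, the $\rho'$-th powers can be summed over $k$. ∎

Conversely, part [2] of Theorem 2, with $X$ a small multiple of $C/\delta$, gives a sequence $\delta1_S$ attaining this bound when $\delta/C$ is small. So $\Omega(\delta)$ is comparable to the largest distance between two members of $\mathcal F(C)$ whose coefficients differ by at most $\delta$. This is the modulus defined in [12].

### 5.3 Sampling and Reconstruction

**Definition.** A *local scheme* is an operator $Ug=\sum_{i=1}^n\lambda_i(g)u_i$ on $C[0,1]$ such that:

- each $u_i$ is a bump at $[t_{i-1},t_i]$;
- each $\lambda_i$ is linear, and $|\lambda_i(g)|\lesssim\sup|g|$, the supremum being over a window of radius $O(1/n)$ about $t_i$;
- $U1=1$ and $U\mathcal P\subset\mathcal P$.

By (W2) and (W3), the sampling operator $Qf=H\big((f(t_i))_i\big)$ is a local scheme. So are the orthogonal projection $\Pi$ onto $V$ and the map $g\mapsto\sum_i(H^{-1}\Pi g)_iu_i$, because $H^{-1}\Pi g=G^{-1}(\sqrt n\langle g,\phi_i\rangle)_i$. Under either meaning of Step 3, then, $\hat f_n^*=U\hat g$ for a local scheme $U$.

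**Theorem 3** *(Local Schemes). Let $U$ be a local scheme, $0<\beta<\min(\sigma,1)$, and $\xi=Ug-g$. Then, at every level $j$,*
$$2^{js}\|\xi_j\|_p\lesssim(2^j/n)^\beta\,\|g\|_{\mathcal F}.$$

We take $\beta=r/2$. This is allowed because $r<1$ and, as $s>1/2$, (5) gives $r/2<d\le\sigma$. Comparing $\ell^p$ and $\ell^{p'}$ norms within a level gives $2^{js'}\|\xi_j\|_{p'}\lesssim2^{-jd}\,2^{js}\|\xi_j\|_p$. Summing a geometric series in (3), we obtain

$$\|Ug-g\|\lesssim n^{-r/2}\|g\|_{\mathcal F}. \tag{7}$$

Also, $Qf$ has no coefficients at levels $j\ge J$, and the bounds of Theorem 3 for $Qf-f$ are geometrically summable over $j<J$. So (3) gives

$$\|Qf\|_{\mathcal F}\lesssim\|f\|_{\mathcal F}. \tag{8}$$

### 5.4 Upper Bound

The empirical coefficients are
$$w_I=\langle Qf,\psi_I\rangle+\epsilon\tilde z_I,\qquad \tilde z_I=\sum_i(Gz)_i\langle\phi_i,\psi_I\rangle .$$
The vector $(\langle\phi_i,\psi_I\rangle)_i$ has length 1. Hence $\tilde z_I$ is standard normal unless the support of $\psi_I$ comes within $O(1/n)$ of an endpoint. There are $O(\log n)$ such exceptions, each centered normal with bounded variance. By the Gaussian tail bound, for some $c'>0$,
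$$P\Big\{\max_I|\tilde z_I|>\sqrt{2\log n}\Big\}\lesssim(\log n)^{-1/2}+n^{-c'}\log n\to0 .$$

Work outside this event, which does not depend on $f$, and let $f\in\mathcal F(C)$. By (1) and (8), both $\hat g$ and $\hat g-Qf$ have class norm $O(C)$, and the coefficients of $\hat g-Qf$ are at most $2\delta_n$ in size. Write
$$\hat f_n^*-f=(U\hat g-\hat g)+(\hat g-Qf)+(Qf-f).$$
Apply (7) to the outer terms, and Proposition 1 to a constant multiple of the middle term. This gives
$$\|\hat f_n^*-f\|\lesssim Cn^{-r/2}+\Omega(\delta_n).$$
The first term is $o(\Omega(\delta_n))$, and $\Omega(\delta_n)\asymp\Omega(\epsilon\sqrt{\log n})$. This proves part [1] of Theorem 1.

### 5.5 Lower Bound

One lemma serves for the dense, sparse and critical cases.

**Lemma 2** *Let $S$ be a uniformly random $k$-element subset of a set of size $B$, where $1\le k<B/8$. We observe $v=\mu_S+z$, with $z$ an independent standard Gaussian vector. Suppose that for every value of $S$,*
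$$\|\mu_S\|_2^2\le\frac k4\log\frac B{8k}.$$
*Then every estimate $\hat S(v)$ satisfies*
$$P\{|\hat S\triangle S|<k/2\}\le(8k/B)^{k/8}.$$

*Proof.* Call the event $A$. Let $P_0$ be the law under which $v=z$, so that $\hat S$ is independent of $S$.

The event $A$ requires that $|\hat S|<3k/2$ and that $S$ contain some $T\subset\hat S$ with $|T|>k/2$. Given such an $\hat S$, there are at most $2^{3k/2}$ choices of $T$. Under $P_0$, each lies in $S$ with probability at most $(k/B)^{|T|}$. Thus $P_0(A)\le(8k/B)^{k/2}$.

The likelihood ratio $dP/dP_0$ has second moment $E\exp\|\mu_S\|_2^2\le(B/8k)^{k/4}$ under $P_0$. By Cauchy–Schwarz, $P(A)^2\le(8k/B)^{k/4}$. ∎

*The prior.* Let $\Lambda=1$ if $ap>a'p'$, and $\Lambda=\log n$ otherwise. Put
$$\delta=c_1\epsilon\sqrt\Lambda,\qquad X=c_0C/\delta,$$
and take the profile $m$ from part [2] of Theorem 2. Independently at each occupied level, choose a uniformly random set $S_j$ of $m_j$ indices. Let $S=\bigcup_jS_j$ and
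$$f=\delta\sum_{I\in S}\psi_I .$$
By Lemma 1 we can fix $c_0$ so that $f\in\mathcal F(C)$ always.

Whatever the constant $c_1$, we have $\log X\sim\frac12\log n$. For large $n$, therefore, every occupied level has $j<J$, by (6) and $s>1/2$. By Theorem 2, it also has $\log(2^j/8m_j)\ge c_2\Lambda$, where $c_2>0$ does not depend on $c_1$.

*One level.* Given an estimator $\hat f$, let $\hat S=\{I:\langle\hat f,\psi_I\rangle>\delta/2\}$. Fix an occupied level $j$. Condition on the other levels, subtract their contribution from the data, and divide by $\nu$. We are then in the setting of Lemma 2, with $B=2^j$ and $k=m_j$.

The wavelets at level $j$ have bounded overlap. Each $\psi_I^2$ is $O(2^j)$ and is nonzero at $O(n2^{-j})$ design points. Consequently
$$\|\mu_{S_j}\|_2^2=\frac{\delta^2}{\nu^2}\sum_i\Big(\sum_{I\in S_j}\psi_I(t_i)\Big)^2\lesssim\frac{\delta^2}{\epsilon^2}\,m_j=c_1^2\Lambda m_j .$$
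The hypothesis of Lemma 2 therefore holds once $c_1$ is small enough.

*All levels.* By Lemma 2, the probability that $|\hat S_j\triangle S_j|<m_j/2$ at some occupied level is at most
$$\sum_{j:\,m_j>0}(8m_j/2^j)^{m_j/8}.$$
If $ap>a'p'$, this is the single term $2^{-m_j/8}$. Otherwise it is $O(X^{-c/8}\log X)$. In either case it tends to 0, uniformly in $\hat f$.

The coefficients of $\hat f-f$ have size at least $\delta/2$ on $\hat S\triangle S$. So, with probability tending to 1, Lemma 1 gives
$$\|\hat f-f\|\ge\tfrac\delta2\,\|1_{\hat S\triangle S}\|\gtrsim\delta N'(m)\gtrsim\delta X^\gamma\log^{e_*}X\asymp\Omega(\epsilon\sqrt\Lambda).$$
The supremum over $\mathcal F(C)$ is at least the average over the prior, and $\Omega(\epsilon\sqrt\Lambda)\gtrsim\Omega(\epsilon)$. This proves part [2] of Theorem 1. ∎

## 6 Discussion

### 6.1 Very Small Exponents

When an exponent is very small, a given wavelet basis may fail to characterize the classical space. The bounds of [12, Theorem 10] still hold for the classical norms.

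For Triebel spaces they follow from the Besov case and the inclusions $B^\sigma_{p,\min(p,q)}\subset F^\sigma_{p,q}\subset B^\sigma_{p,\max(p,q)}$, which is how the Triebel exponents in that theorem arise. Only a Besov loss with $\sigma'\le1/p'-1$ needs an argument.

In that case $a'p'<1<ap$. Put $p''=1/a'>p'$. Losses with indices $\sigma',p''$ lie in the range of Section 3.3 and have the same $\Omega$. The upper bound follows from $B^{\sigma'}_{p'',q'}[0,1]\subset B^{\sigma'}_{p',q'}[0,1]$.

For the lower bound, replace $\hat f$ by the nearest of the finitely many functions carried by the prior of Section 5.5. This increases the loss by at most a constant factor. The error $g$ now has $B^{\sigma'}_{\infty,\infty}$ norm $O(\delta2^{ja'})=O(\Omega(\epsilon))$. With probability tending to 1,
$$\Omega(\epsilon)\lesssim\|g\|_{B^{\sigma'}_{p'',\infty}}\lesssim\|g\|_{B^{\sigma'}_{p',q'}}^{p'/p''}\,\|g\|_{B^{\sigma'}_{\infty,\infty}}^{1-p'/p''}.$$
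The first inequality is Section 5.5. The second is Hölder's inequality on each Littlewood–Paley block, applied after extending $g$ to the line by an operator bounded on all Besov spaces [21]. Hence $\|g\|_{B^{\sigma'}_{p',q'}}\gtrsim\Omega(\epsilon)$.

### 6.2 The Missing Logarithms

In [12] an additional factor $\log^{e_1}n$ appears when $\sigma'\le1/p'$, because the interpolating transform gives no norm equivalence for such losses. Here the reconstruction operator is applied only to $\hat g$, which is bounded in the *class* norm. No such equivalence is needed.

The gap in the critical Triebel case came from bracketing a Triebel norm between two Besov norms. Lemma 1 shows that, on indicators, a single Besov norm is the right one. Shrinkage is therefore minimax within a constant factor whenever $ap\le a'p'$, in either scale. When both norms are Triebel norms, $e_*=0$.

### 6.3 Relations to Other Work

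The use of (1) on an event where the noise is uniformly bounded is from [10, 12]. The three shapes of extremal profile in Theorem 2 are also those found in [12].

Lemma 1 is known in nonlinear approximation; see Temlyakov [22], Cohen, DeVore and Hochmuth [5], and Hernández and Vera [16]. Slicing by coefficient size belongs to the same literature. It was applied to statistical upper bounds in [6, 19], which are the closest precedents for Sections 5.1 and 5.2. The disappearance of the Triebel index $q$ from interpolation inequalities is familiar from a lemma of Oru, presented in [1].

Lemma 2 is an instance of the Fano-type bounds that use the prior mass of a small ball in place of a packing set. See Duchi and Wainwright [14] and, for the chi-squared form, Chen, Guntuboyina and Zhang [2]. Step 1 of Section 7.2 is the usual estimate for sums of atoms, as in [15].

The contribution here is to reduce both halves of the theorem to one counting problem, and to replace the theory of interpolating transforms by Theorem 3.

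## 7 Appendix

### 7.1 Proof of Theorem 2

*Part [1].* At an occupied level put $x_j=2^{js}m_j^{1/p}\le X$ and $x_j'=2^{js'}m_j^{1/p'}$. For $u>0$, the ratio $x_j'/x_j^u$ is monotone in $m_j\in[1,2^{j+1}]$. Checking the two endpoints gives

$$x_j'\lesssim2^{jh(u)}x_j^u,\qquad h(u)=\max(s'-us,\ a'-ua). \tag{9}$$

By (5), $h(\gamma)=0$.

In the critical case take $u=\gamma$. Hölder's inequality over the $O(\log X)$ occupied levels gives
$$N'(m)\lesssim\|(x_j^\gamma)\|_{\ell^{\bar q'}}\lesssim(\log X)^{(1/\bar q'-\gamma/\bar q)_+}N(m)^\gamma .$$

In every other case, either just one of the two lines defining $h$ vanishes at $\gamma$, or $p=p'=\infty$ and the lines coincide. So $h(u)=\kappa(\gamma-u)$ near $\gamma$, with $\kappa=s$ or $\kappa=a$. Using (9) with $u=\gamma\pm\zeta$, for a small fixed $\zeta>0$, we get
$$x_j'\lesssim X^\gamma\min\big(X2^{-j\kappa},\ 2^{j\kappa}/X\big)^\zeta .$$
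The last factor is at most 1 and decays geometrically in both directions. Hence $N'(m)\lesssim X^\gamma$.

*Part [2].* Let $\ell=\log_2X$.

If $ap>a'p'$, occupy only the level $j=\lfloor\ell/a\rfloor$, with $m_j=2^j/16$. Then $N(m)\le2^{ja}\le X$ and $N'(m)\asymp2^{ja'}\asymp X^\gamma$.

If $ap\le a'p'$ and $e_*=0$, occupy only the level $j=\lfloor\ell/s\rfloor$, with $m_j=1$. Then $N(m)\le X$ and $N'(m)=2^{js'}\asymp X^\gamma$. Any $0<c<1/s$ will do.

If $e_*>0$, we are in the critical case, so $s<a$, $s'=\gamma s$ and $1/p'=\gamma/p$. Occupy the $L\asymp\ell$ levels in the middle third of $[\ell/a,\ell/s]$, with
$$m_j=\big\lfloor(Y2^{-js})^p\big\rfloor,\qquad Y=XL^{-1/\bar q}.$$
At these levels both $X2^{-js}$ and $2^{ja}/X$ exceed a fixed positive power of $X$. For large $X$ it follows that
$$1\le m_j\le2^j(X2^{-ja})^p\le2^jX^{-c}.$$
Thus $x_j\le Y$ and $x_j'=x_j^\gamma\asymp Y^\gamma$. Therefore $N(m)\le X$ and $N'(m)\asymp L^{1/\bar q'}Y^\gamma=X^\gamma L^{e_*}$. ∎

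### 7.2 Proof of Theorem 3

Put $\tau=\sigma-\beta$, so that $\tau>(1/p-1)_+$. Normalize $\|g\|_{\mathcal F}=1$ and let $\theta$ be the coefficient sequence of $g$. By (3), $\|\theta_l\|_p\lesssim2^{-ls}$, and the wavelet series of $g$ converges uniformly. We must show that
$$\|Ug-g\|_{\mathbf b^\tau_{p,\infty}}\lesssim n^{-\beta}.$$

Let $K$ be an interval at level $l$. Call $v$ an *atom at $K$* if:

- it is $O(1)$ and supported within $O(2^{-l})$ of $K$;
- on every interval of length $h$, it is within $O((2^lh)^{M-\beta})$ of a member of $\mathcal P$.

By Taylor's theorem, bumps are atoms.

**Step 1.** *Any finite sum of atoms $v_K$ satisfies*

$$\Big\|\sum_K\alpha_K2^{l/2}v_K\Big\|_{\mathbf b^\tau_{p,\infty}}\lesssim\|\alpha\|_{\mathbf b^\tau_{p,\infty}} . \tag{10}$$

Suppose a matrix has entries bounded by $b$, with at most $A$ nonzero entries per row and $B$ per column. By Hölder's inequality, or subadditivity if $p\le1$, its norm on $\ell^p$ is at most $bA^{(1-1/p)_+}B^{1/p}$. Apply this to the matrix $\langle2^{l/2}v_K,\psi_I\rangle$, with rows $I$ at level $j$ and columns $K$ at level $l$.

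- If $j>l$, then $\psi_I\perp\mathcal P$ gives $b\lesssim2^{-(j-l)(M-\beta+1/2)}$. Here $A\lesssim1$ and $B\lesssim2^{j-l}$.
- If $j\le l$, size and support give $b\lesssim2^{-(l-j)/2}$. Here $A\lesssim2^{l-j}$ and $B\lesssim1$.

After multiplication by the ratio of weights $2^{(j-l)(\tau+1/2-1/p)}$, the two norms are bounded by constant multiples of
$$2^{-(j-l)(M-\sigma)}\qquad\text{and}\qquad 2^{-(l-j)(\tau-(1/p-1)_+)} .$$
Both decay geometrically in $|j-l|$. Summing their $\min(1,p)$-th powers over $l$ proves (10).

**Step 2.** *If $u$ is a bump at $K$ and $l<J$, then $(n/2^l)^\beta(Uu-u)$ is an atom at $K$.*

The support condition follows from locality. Since $U1=1$, every continuous $w$ satisfies

$$|Uw(x)-w(x)|\lesssim\sup_{|t-x|=O(1/n)}|w(t)-w(x)| . \tag{11}$$

Taking $w=u$ gives the size condition, $|Uu-u|\lesssim(2^l/n)^\beta$.

It remains to show that, on an interval of length $h$, the function $Uu-u$ is within $O\big((2^lh)^M(nh)^{-\beta}\big)$ of $\mathcal P$. Let $w$ be $u$ minus its Taylor polynomial of degree $\lfloor M\rfloor$ at a point of the interval. Because $U\mathcal P\subset\mathcal P$, we may consider $Uw-w$ instead.

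If $h\ge1/n$, Taylor's theorem bounds the right side of (11) by $O\big((2^lh)^M(nh)^{-\min(M,1)}\big)$. This suffices, since $\beta<\min(M,1)$.

If $h<1/n$, then $|w|\lesssim(2^lh)^M$ on the interval, and only $O(1)$ terms $\lambda_i(w)u_i$ are nonzero there. In each of them $|\lambda_i(w)|\lesssim(2^l/n)^M$, while $u_i$ is within $O((nh)^M)$ of $\mathcal P$. The total error is $O((2^lh)^M)$. This suffices, since $nh<1$.

**Step 3.** Write $g=g^\flat+g^\sharp$, where $g^\flat$ contains the levels $l<J$. Then
$$Ug-g=(Ug^\flat-g^\flat)+Ug^\sharp-g^\sharp .$$
We check that each term has $\mathbf b^\tau_{p,\infty}$ norm $O(n^{-\beta})$.

For $g^\sharp$ this is immediate from the definition of the norm. For the first term it follows from Step 2 and (10), with $\alpha_K=(2^l/n)^\beta\theta_K$.

For the middle term, let $g_l$ be the part of $g$ at a level $l\ge J$. By bounded overlap, $|\lambda_i(g_l)|\lesssim2^{l/2}\max|\theta_K|$, the maximum being over wavelets of that level that meet the $i$-th window. Each such wavelet meets $O(1)$ windows. Hence
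$$\|(\lambda_i(g_l))_i\|_p\lesssim2^{l/2}\|\theta_l\|_p\lesssim2^{-l(\sigma-1/p)} .$$
Since $\sigma>1/p$, summing over $l\ge J$ gives $\|(\lambda_i(g^\sharp))_i\|_p\lesssim n^{-(\sigma-1/p)}$. The $u_i$ are atoms at level $J$, so (10) yields
$$\|Ug^\sharp\|_{\mathbf b^\tau_{p,\infty}}\lesssim n^{\tau-1/p}\,n^{-(\sigma-1/p)}=n^{-\beta}. \qquad ∎$$

## References

[1] Brezis, H. and Mironescu, P. (2001). Gagliardo–Nirenberg, composition and products in fractional Sobolev spaces. *J. Evol. Equ.* **1**, 387–404.

[2] Chen, X., Guntuboyina, A. and Zhang, Y. (2016). On Bayes risk lower bounds. *J. Mach. Learn. Res.* **17**. arXiv:1410.0503.

[3] Cohen, A. (2003). *Numerical Analysis of Wavelet Methods.* Elsevier, Amsterdam.

[4] Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54–81.

[5] Cohen, A., DeVore, R. and Hochmuth, R. (2000). Restricted nonlinear approximation. *Constr. Approx.* **16**, 85–113.

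[6] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Appl. Comput. Harmon. Anal.* **11**, 167–191.

[7] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[8] DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[9] Donoho, D. L. (1992). Interpolating wavelet transforms. Technical Report, Department of Statistics, Stanford University.

[10] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[11] Donoho, D. L. and Johnstone, I. M. (1999). Asymptotic minimaxity of wavelet estimators with sampled data. *Statist. Sinica* **9**, 1–32.

[12] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* **57**, 301–369. Theorem numbers refer to the preprint version.

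[13] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1997). Universal near minimaxity of wavelet shrinkage. In *Festschrift for Lucien Le Cam*, 183–218. Springer, New York.

[14] Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[15] Frazier, M., Jawerth, B. and Weiss, G. (1991). *Littlewood–Paley Theory and the Study of Function Spaces.* American Mathematical Society, Providence.

[16] Hernández, E. and Vera, D. (2011). Restricted non-linear approximation in sequence spaces and applications to wavelet bases and interpolation. arXiv:1108.2610.

[17] Johnstone, I. M. *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

[18] Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* **33**, 1700–1752.

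[19] Kerkyacharian, G. and Picard, D. (2000). Thresholding algorithms, maxisets and well-concentrated bases. *Test* **9**, 283–344.

[20] Liautaud, P., Gaillard, P. and Wintenberger, O. (2026). High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747.

[21] Rychkov, V. S. (1999). On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains. *J. London Math. Soc.* **60**, 237–257.

[22] Temlyakov, V. N. (1998). The best $m$-term approximation and greedy algorithms. *Adv. Comput. Math.* **8**, 249–265.
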